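# INFERENCE ON FIXED EFFECTS IN WEAKLY CONNECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares estimators of individual effects in a linear regression on a network with heteroskedastic errors. Jochmans and Weidner (2019) prove asymptotic normality when the spectral gap of the network, multiplied by the harmonic mean degree of the neighbors of a vertex, diverges. We show that inference on a difference of two effects needs no connectivity condition beyond consistency. On every connected graph, a robust $t$-statistic is standard normal up to an error of the order of the estimator's standard deviation, plus a term due to covariates. This order is optimal. For a single normalized effect one further condition appears, in which the harmonic mean is replaced by the total degree of the network divided by the degree of the vertex. This condition cannot be dropped. We restrict neither the leverages nor the size of the effects.

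## 1 Introduction

Estimated fixed effects are used to compare firms, teachers and places. They come from regressions, such as that of Abowd, Kramarz and Margolis (1999), in which every observation links two agents. The resulting networks tend to have bottlenecks and many agents who are seen only a few times. It is therefore important to know how much connectivity a confidence interval requires.

The benchmark answer is Theorem 5 of Jochmans and Weidner (2019), henceforth JW. Let $d_i$ be the degree of vertex $i$, let $h_i$ be a harmonic mean of the degrees of its neighbors, and let $\lambda_2$ be the spectral gap of the normalized Laplacian. JW show that the estimated effect of $i$ is asymptotically normal if $d_i\to\infty$ and $\lambda_2h_i\to\infty$. Under these conditions only the edges at $i$ matter to first order. The second condition fails in every short worker-firm panel, and $\lambda_2h_i$ is far below one in the teacher data that JW examine.

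Results on regressions with many controls offer another route. Cattaneo, Jansson and Newey (2018) obtain consistent standard errors when leverages stay below one half. Kline, Saggio and Sølvsten (2020) and Jochmans (2022) allow leverages bounded away from one, while restricting the size of the regression function. Jing and Mikusheva (2026) cover clustered errors under a lower bound on the nonzero eigenvalues of a leverage operator, together with a negligibility condition on the least-squares weights. In the related Bradley–Terry model, where there is no unknown heteroskedasticity, Han, Luo and Xu (2026) prove normality of estimated differences on general graphs under a spectral-gap condition.

This paper removes the leverage and eigenvalue conditions for differences. Let $r$ be the variance of the estimator under unit error variances and without covariates. For any two vertices of any connected graph we give a $t$-statistic whose distribution is within $C\sqrt r$ of the standard normal, apart from terms due to covariates. No estimator is consistent unless $r\to0$. Robust inference is thus available on every sequence of networks on which consistent estimation is.

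For the normalized effects of JW, and for comparisons of group averages, the normalization itself has to be estimated. With $\mathrm{vol}$ the sum of all degrees, we replace their conditions by
$$
r\to0,\qquad \lambda_2\,\mathrm{vol}/d_i\to\infty .
$$
Both follow from the conditions of JW. If the second one is dropped, a consistent standard error need not exist.

Our starting point is that least squares averages the outcomes along a random path that follows an electrical flow. This path, and the link between the energy of the flow and the overlap of two independent paths, are classical (Benjamini, Pemantle and Peres 1998; Lyons and Peres 2016, Chapter 3). Davies et al. (2022) and Chen, Xi and Yu (2024) use such flows to interpret estimators. Our variance estimator sums over overlapping pairs of paths, much as multiway clustering sums over overlapping pairs of observations (Cameron, Gelbach and Miller 2011). Kline, Saggio and Sølvsten (2020) use edge-disjoint paths to form independent predictions. The new steps are a bound on the resulting quadratic form that holds on every graph, and its extension to paths with random endpoints.

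Section 2 sets up the model and the path representation. Section 3 states the results and Section 4 illustrates them. Section 5 concludes. All proofs are in the supplementary material.

## 2 Regression on a network

### 2.1 Data structure

Let $\mathcal G=(V,E)$ be a connected multigraph without loops, with $n$ vertices, $m$ edges and weights $w_e\in(0,1]$. Any other upper bound on the weights can be absorbed by rescaling the effects. Write $\delta_i$ for the $i$th unit vector. The incidence matrix $B$ has row $\sqrt{w_e}(\delta_i-\delta_j)'$ for an edge $e$ oriented from $i$ to $j$, and we put $\nabla_e\phi:=\phi_i-\phi_j$. The $i$th column of $B$ is $b_i$.

The Laplacian is $L:=B'B=D-A$, where $A$ is the weighted adjacency matrix and $D=\mathrm{diag}(d_1,\dots,d_n)$. Let $\lambda_2$ be the smallest nonzero eigenvalue of $D^{-1/2}LD^{-1/2}$, and let
$$
\mathrm{vol}:=\sum_i d_i,\qquad \pi_i:=\frac{d_i}{\mathrm{vol}},\qquad h_i:=\Big(\frac1{d_i}\sum_j\frac{A_{ij}^2}{d_j}\Big)^{-1}.
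$$

### 2.2 Regression model and contrasts

The model is
$$
y=B\alpha+X\beta+u,
$$
where $B$ and the $m\times p$ matrix $X$ are nonrandom and $\mathrm{rank}(B,X)=n-1+p$. We allow $p=0$. Let $P_X$ project on the columns of $X$. Let $M_B$ and $N$ project on the orthogonal complements of the columns of $B$ and of $(B,X)$, respectively. The residuals are $\check u:=Ny=Nu$. The following assumption is maintained.

**Assumption 1.** *The edges are partitioned into known clusters of at most $q$ edges, and the errors are independent across clusters. Further, $\mathbb E(u)=0$, $\Sigma:=\mathbb E(uu')\ge\underline\sigma^2I_m$ with $\underline\sigma>0$, and $\mathbb E(u_e^4)\le\overline\sigma^4$.*

The case $q=1$ is that of Theorem 5 of JW. Throughout, $C$ is a constant that depends only on $(q,\underline\sigma,\overline\sigma)$, and these three are held fixed in asymptotic statements.

For distinct probability vectors $\mu$ and $\nu$ on $V$, the parameter of interest is
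$$
\theta:=(\mu-\nu)'\alpha .
$$
Every nonzero identified linear function of $\alpha$ is a multiple of such a contrast. The choice $(\mu,\nu)=(\delta_i,\delta_j)$ gives the *difference* $\alpha_i-\alpha_j$. The choice $(\delta_i,\pi)$ gives the *normalized effect*, which is $\alpha_i$ under JW's constraint $\sum_jd_j\alpha_j=0$.

Let $v$ solve $Lv=\mu-\nu$ with $\nu'v=0$, and put
$$
g:=Bv,\qquad r:=\|g\|^2=\mu'v .
$$
For a difference, $r$ is the effective resistance between $i$ and $j$. By partitioned regression the least-squares estimator satisfies
$$
\check\theta-\theta=\check g'u,\qquad \check g:=g-M_BX(X'M_BX)^{-1}X'g,
$$
and its variance is $s^2:=\check g'\Sigma\check g$. Because $\check g-g$ is orthogonal to $g$,
$$
\|\check g\|^2=(1+\kappa)\,r,\qquad \kappa:=\|\check g-g\|^2/r .
$$
So $\kappa$ is the relative increase in the homoskedastic variance caused by estimating $\beta$. It is zero when $p=0$.

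One more quantity measures how well each of the two groups in the contrast holds together. Let
$$
\omega(\nu):=\max\{\mathrm{var}_\nu(\phi):\ \|B\phi\|\le1\},\qquad \omega:=\max\{\omega(\mu),\omega(\nu)\},
$$
where $\mathrm{var}_\nu(\phi)$ is the variance of $\phi_x$ when $x$ is drawn from $\nu$. For a difference, $\omega=0$. For a normalized effect, the variational formula for $\lambda_2$ gives $\omega=1/(\lambda_2\mathrm{vol})$.

### 2.3 Least squares as an average over paths

Orient every edge so that $\nabla_ev\ge0$. This only changes the signs of some rows of the model. The current on edge $e$ is $f_e:=w_e\nabla_ev$. The equation $Lv=\mu-\nu$ says that
$$
F_x:=\mu_x+\sum_{e\text{ into }x}f_e=\nu_x+\sum_{e\text{ out of }x}f_e .
$$
Draw a starting vertex $S$ from $\mu$. At a vertex $x$, leave along the outgoing edge $e$ with probability $f_e/F_x$, and stop with probability $\nu_x/F_x$. As $v$ falls strictly at each step, this produces a finite path $\gamma$, possibly without edges. Call its last vertex $T$.

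We write $\mathsf P$ and $\mathsf E$ for probabilities and expectations over paths, with the data held fixed. Independent copies of $\gamma$ are denoted $\gamma_1,\gamma_2$. Let $z_\gamma\in\mathbb R^m$ have entries $w_e^{-1/2}1\{e\in\gamma\}$. The next lemma collects known facts.

**Lemma 1 (Path representation).** *We have $\mathsf P(e\in\gamma)=f_e$ and $T\sim\nu$. Moreover,*
$$
\mathsf E(z_\gamma)=g,\qquad B'z_\gamma=\delta_S-\delta_T,\qquad g'z_\gamma=\sum_{e\in\gamma}\nabla_ev=v_S-v_T .
$$

For a difference, $v_S-v_T=r$ on every path, however long the path is. This is why path lengths and leverages do not enter our bounds.

**Example 1 (Parallel chains).** Join $i$ and $j$ by $d\geq2$ internally disjoint chains, each with $\ell\ge2$ edges of unit weight. For $\alpha_i-\alpha_j$ the path $\gamma$ is a uniformly chosen chain, and $r=\ell/d$. Here $\lambda_2h_i\le4$, and every leverage exceeds $1-1/\ell$. □

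## 3 Error bounds and asymptotic analysis

### 3.1 Finite-sample bounds

Let $\mathcal K(Z):=\sup_z|\mathbb P(Z\le z)-\Phi(z)|$ be the distance of $Z$ from the standard normal distribution. We first treat the variance as known.

**Theorem 1 (Normal approximation).** *For every connected graph and every contrast,*
$$
\mathcal K\Big(\frac{\check\theta-\theta}{s}\Big)\le C\Big(\sqrt r+\frac{\omega}{\sqrt r}+\kappa^{3/2}\Big).
$$

For a difference this is a quick consequence of the maximum principle for potentials, which also appears in Han, Luo and Xu (2026). The harder problem is to estimate $s^2$, because most of the effects may be estimated inconsistently and a residual need not resemble its error.

Sums of residuals along paths behave better, since the intermediate effects cancel. For a difference, let $k(\gamma_1,\gamma_2)$ equal one if some cluster contains an edge of each path, and zero otherwise. Define
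$$
\hat s^2:=\mathsf E\big[k(\gamma_1,\gamma_2)\,(z_{\gamma_1}'\check u)\,(z_{\gamma_2}'\check u)\big].
$$
This is a function of the data, and it can be approximated by simulating paths. We set a $t$-statistic to zero whenever its variance estimate is not positive.

**Theorem 2 (Inference on differences).** *Let $\theta=\alpha_i-\alpha_j$ and $\varepsilon:=\sqrt{(p+1)r}+\sqrt\kappa$. For every connected graph,*
$$
\mathbb E\Big(\frac{\hat s^2}{s^2}-1\Big)^2\le C\varepsilon^2,\qquad
\mathcal K\Big(\frac{\check\theta-\theta}{\hat s}\Big)\le C\varepsilon .
$$

The bounds are uniform in $\alpha$ and $\beta$. Without covariates the graph enters only through $r$. In that case the proof also gives the same bounds for the minimum-norm estimator of Jing and Mikusheva (2026), evaluated at the true $\theta$, without their eigenvalue condition.

**Example 1 (cont'd).** Let $q=1$ and $p=0$. Then $\hat s^2$ is $d^{-2}$ times the sum of the squared chain totals of the residuals. Theorem 2 applies whenever $\ell/d\to0$. If also $\ell\to\infty$, all leverages tend to one. All eigenvalues of the entrywise square of $N$ then tend to zero, as its row sums are below $1/\ell$. Under homoskedasticity the estimator of White (1980) has mean below $s^2/\ell$. □

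For a general contrast the effects at the random endpoints of a path no longer cancel. We then use paths only in the proof, and define the estimator by a convex program. Let $H$ have entries $N_{ee'}^2$, and let $\check a$ minimize
$$
J(a):=\sum_e\big|(Ha)_e-\check g_e^2\big|+\sqrt{a'Ha}
$$
over $a\in\mathbb R^m$. Put
$$
\check s^2:=\sum_e\check a_e\,\check u_e^2 .
$$
The first term of $J$ controls the bias and the second the standard deviation. Forcing the first term to be zero gives the estimator of Rao (1970), but that constraint can be infeasible here.

**Theorem 3 (Inference on general contrasts).** *Let $q=1$ and $\varepsilon:=\sqrt{(p+1)r}+\sqrt{\omega/r}+\sqrt\kappa$. For every connected graph and every contrast, $\check a$ exists and*
$$
\mathbb E\Big(\frac{\check s^2}{s^2}-1\Big)^2\le C\varepsilon^2,\qquad
\mathcal K\Big(\frac{\check\theta-\theta}{\check s}\Big)\le C\varepsilon .
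$$

The theorem covers any normalization by a weighted mean, such as the mean over firms only. It allows edges with leverage equal to one.

### 3.2 Large-sample analysis

We now return to the normalized effect. When $p>0$, let $\rho$ be the smallest eigenvalue of $(X'X)^{-1/2}X'M_BX(X'X)^{-1/2}$. (JW write $\rho$ as a spectral norm, but their proofs use this eigenvalue. The two agree when $p=1$.) Let $\Lambda:=\max_e(P_X)_{ee}\,\mathrm{vol}/w_e$. On an unweighted graph $\Lambda$ is bounded if $p$ is fixed, the covariates are bounded and $X'X/m$ has eigenvalues bounded away from zero.

With $\bar x_i:=X'b_i/d_i$, the design conditions in Theorem 5 of JW are
$$
d_i\to\infty,\quad\lambda_2h_i\to\infty,\quad\rho^{-1}=O(1),\quad d_i/m\to0,\quad \bar x_i'(X'X/m)^{-1}\bar x_i=O(1). \tag{1}
$$
They also bound the weights away from zero, which we do not need.

**Theorem 4 (Limit distribution of normalized effects).** *Let $q=1$, let $p$ be fixed, and let $\theta=\alpha_i$ be a normalized effect.*

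*(a) Suppose that $r\to0$ and $\kappa\to0$. Then*
$$
\frac{\check\alpha_i-\alpha_i}{s}\overset d\to N(0,1)\ \text{ if }\ \frac{\lambda_2\mathrm{vol}}{\sqrt{d_i}}\to\infty,
\qquad
\frac{\check\alpha_i-\alpha_i}{\check s}\overset d\to N(0,1)\ \text{ if }\ \frac{\lambda_2\mathrm{vol}}{d_i}\to\infty .
$$

*(b) On every connected graph,*
$$
\frac1{4d_i}\le r\le\frac2{d_i}+\frac{2}{\lambda_2d_ih_i},\qquad
\frac\omega r\le\frac{4d_i}{\lambda_2\mathrm{vol}}\le\frac4{\lambda_2h_i},\qquad
\kappa\le\frac{17(1+\Lambda)}{\rho}\sqrt{\frac\omega r}.
$$

*(c) The conditions in (1) imply all conditions in (a). They also imply $b_i'\Sigma b_i/(d_i^2s^2)\to1$.*

Parts (a) and (c) contain Theorem 5 of JW. By (b), when $\Lambda$ and $\rho^{-1}$ are bounded, feasible inference needs only
$$
d_i\to\infty,\qquad \lambda_2\,d_ih_i\to\infty,\qquad\lambda_2\,\mathrm{vol}/d_i\to\infty . \tag{2}
$$
The middle condition gains a factor $d_i$ on (1), and it is used only to ensure consistency. Under (2) the variance may be much larger than $1/d_i$, and $\check s$ accounts for this.

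### 3.3 Sharpness

**Theorem 5 (Lower bounds).** *Let $p=0$ and $q=1$, and fix $\epsilon>0$.*

*(a) With standard normal errors, on any connected graph, every estimator of $\theta$ errs by at least $\sqrt r/2$ with probability at least $\Phi(-1/2)$ for some $\alpha$.*

*(b) The term $\sqrt r$ in the bounds on $\mathcal K$ in Theorems 1–3 cannot be replaced by $o(\sqrt r)$.*

*(c) There are graphs with $r\to0$ and $\lambda_2\mathrm{vol}/d_i\ge1/\epsilon$ on which no estimator of $\mathrm{var}(\check\alpha_i)$ is ratio-consistent uniformly over $\alpha$ and over normal errors with variances in $[1,2]$.*

*(d) There are graphs with $r\to0$ and $\lambda_2\mathrm{vol}/\sqrt{d_i}\ge1/\epsilon$, and i.i.d. bounded errors, for which $(\check\alpha_i-\alpha_i)/s$ has a non-normal limit.*

Part (a) shows that $r\to0$ is necessary for consistent estimation. Parts (c) and (d) show that neither divergence condition in Theorem 4(a) can be replaced by a fixed lower bound, however large. They do not say that these conditions are necessary on each individual sequence of graphs.

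## 4 Illustrations

### 4.1 Short matched panels

Consider an unweighted worker-firm graph in which each worker is observed at most $q$ times. Every firm has $h_i\le q$. As $\lambda_2\le2$, condition (1) fails however large the firms are. Projecting on firms, as JW also consider, produces dependent errors once a worker is observed more than twice.

Theorem 2 applies directly, with workers as clusters. If two firms are linked by $d$ edge-disjoint paths of length at most $\ell$, the Gauss–Markov theorem gives $r\le\ell/d$. For fixed $p$ and $\kappa\to0$, the interval $\check\theta\pm1.96\,\hat s$ therefore has limiting coverage of 95% when $\ell/d\to0$, whatever the rest of the network looks like.

### 4.2 A large unit among small ones

Suppose that $\lambda_2$ is bounded away from zero and that the neighbors of $i$ have bounded degrees in an unweighted graph. Then $h_i$ is bounded and (1) fails. Since $h_i\ge1$ on any graph, (2) holds as soon as $d_i\to\infty$ and $d_i/m\to0$. The graph may contain bridges and pendant trees.

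### 4.3 Teacher value-added

For their network of 11,945 teachers, JW report $\lambda_2=.0039$, a mean degree of $13.87$, and medians of $11$ for $d_i$ and $5.48$ for $h_i$. At these medians,
$$
\lambda_2h_i\approx0.02,\qquad \lambda_2\mathrm{vol}/d_i\approx59 .
$$
Their figures also put the average of $r$ at about $.35$. This suggests that the remaining obstacle in those data is the imprecision of the estimates themselves. The numbers indicate orders of magnitude only, since our constants are not optimized and the teacher graph is a projection.

## 5 Conclusion

For a difference of two fixed effects, a network that permits consistent estimation also permits robust inference, provided that estimating the slopes adds little variance. For normalized effects and group comparisons one more condition is needed, $\omega/r\to0$, and it is much weaker than $\lambda_2h_i\to\infty$. We do not know whether the exponent of $\omega/r$ in Theorem 3 is optimal, and we have not extended that theorem to clustered errors.

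## References

Abowd, J. M., F. Kramarz and D. N. Margolis (1999). High wage workers and high wage firms. *Econometrica* 67.

Benjamini, I., R. Pemantle and Y. Peres (1998). Unpredictable paths and percolation. *Annals of Probability* 26.

Cameron, A. C., J. B. Gelbach and D. L. Miller (2011). Robust inference with multiway clustering. *Journal of Business & Economic Statistics* 29.

Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113.

Chen, L. H. Y. and Q.-M. Shao (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13.

Chen, Y., X. Xi and C. L. Yu (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

Davies, A. L., T. Papakonstantinou, A. Nikolakopoulou, G. Rücker and T. Galla (2022). Network meta-analysis and random walks. *Statistics in Medicine* 41.

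Frank, R. L. and R. Seiringer (2008). Non-linear ground state representations and sharp Hardy inequalities. *Journal of Functional Analysis* 255.

Han, R., Y. Luo and Y. Xu (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. *Journal of the American Statistical Association* 117.

Jochmans, K. and M. Weidner (2019). Fixed-effect regressions on network data. *Econometrica* 87. arXiv:1608.01532.

Kline, P., R. Saggio and M. Sølvsten (2020). Leave-out estimation of variance components. *Econometrica* 88.

Lyons, R. and Y. Peres (2016). *Probability on Trees and Networks*. Cambridge University Press.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *Journal of the American Statistical Association* 65.

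Saranurak, T. and D. Wang (2019). Expander decomposition and pruning: faster, stronger, and simpler. *Proceedings of SODA*.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48.

---

# SUPPLEMENTARY MATERIAL

## S.1 Auxiliary results

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms of a matrix, and $\|\cdot\|_{L_k}$ for the $L_k$ norm of a random variable. Assumption 1 gives $\|\Sigma\|_2\le q\overline\sigma^2$ and $s^2\ge\underline\sigma^2\|\check g\|^2$.

The first lemma is a routine application of a known inequality.

**Lemma S.1 (Studentization).** *For a nonrandom symmetric matrix $M$ let*
$$
\varepsilon_1:=\frac{\sum_e|\check g_e|^3}{\|\check g\|^3},\qquad
\varepsilon_2:=\frac{|\mathrm{tr}(M\Sigma)-s^2|+\|M\|_F}{\|\check g\|^2}.
$$
*Then $\mathcal K(\check g'u/s)\le C\varepsilon_1$, $\ \|u'Mu/s^2-1\|_{L_2}\le C\varepsilon_2$, and $\mathcal K(\check g'u/\sqrt{u'Mu})\le C(\varepsilon_1+\varepsilon_2)$.*

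*Proof.* Index the clusters by $c$. Put $W_c:=\check g_c'u_c/s$ and $W:=\sum_cW_c$. The $W_c$ are independent and centered, and their variances sum to one. Theorem 2.1 of Chen and Shao (2007) implies the following. If $\Delta$ is a function of $u$, and each $\Delta_c$ is a function of the errors outside cluster $c$, then
$$
\mathcal K(W+\Delta)\le6.1\sum_c\mathbb E|W_c|^3+\mathbb E|W\Delta|+\sum_c\mathbb E|W_c(\Delta-\Delta_c)| . \tag{S.1}
$$
We have $\|W_c\|_{L_4}\le C\|\check g_c\|/\|\check g\|$. Hence $\sum_c\mathbb E|W_c|^3\le C\varepsilon_1$, $\sum_c\|W_c\|_{L_4}^2\le C$ and $\|W\|_{L_4}\le C$. Taking $\Delta=\Delta_c=0$ gives the first claim.

Let $R:=u'Mu/s^2-1$, and let $R_c$ be $R$ with $u_c$ set to zero. Then
$$
s^2(R-R_c)=u_c'M_{cc}u_c+2u_c'\sum_{c'\ne c}M_{cc'}u_{c'}
$$
has second moment at most $C\sum_{c'}\|M_{cc'}\|_F^2$. So $\sum_c\|R-R_c\|_{L_2}^2\le C\varepsilon_2^2$. By the Efron–Stein inequality this sum bounds $\mathrm{var}(R)$. Also $|\mathbb ER|\le C\varepsilon_2$, and the second claim follows.

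The function $\psi(x):=(1+\max\{x,-1/2\})^{-1/2}-1$ vanishes at zero and has Lipschitz constant $\sqrt2$. The $t$-statistic equals $W+W\psi(R)$ unless $R<-1/2$, which has probability at most $C\varepsilon_2$. Take $\Delta:=W\psi(R)$ and $\Delta_c:=(W-W_c)\psi(R_c)$. Then $\mathbb E|W\Delta|\le\sqrt2\|W\|_{L_4}^2\|R\|_{L_2}$, and
$$
\Delta-\Delta_c=W_c\psi(R)+(W-W_c)\big(\psi(R)-\psi(R_c)\big).
$$
As $W_c$ and $W-W_c$ are independent,
$$
\mathbb E|W_c(\Delta-\Delta_c)|\le\sqrt2\,\|W_c\|_{L_4}^2\|R\|_{L_2}+\sqrt2\,\|W_c\|_{L_2}\|R-R_c\|_{L_2}.
$$
By the Cauchy–Schwarz inequality the sum over $c$ is at most $C\varepsilon_2$. Now apply (S.1). ∎

**Lemma S.2 (Quadratic forms in paths).** *Let $\tilde{\mathsf P}$ be a law on paths, with expectation $\tilde{\mathsf E}$, and let $\xi$ range over real functions of the path.*

*(a) If $\tilde{\mathsf P}\le c_1\mathsf P$, and $v_S-v_T\le c_2$ holds $\tilde{\mathsf P}$-almost surely, then $\|\tilde{\mathsf E}(\xi z_\gamma)\|^2\le c_1c_2\,\tilde{\mathsf E}(\xi^2)$.*

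*(b) Let vectors $\zeta_\gamma$ satisfy $\|\tilde{\mathsf E}(\xi\zeta_\gamma)\|^2\le c_3\tilde{\mathsf E}(\xi^2)$ for all $\xi$. If $k=k(\gamma_1,\gamma_2)$ takes values in $\{0,1\}$, then $\|\tilde{\mathsf E}(k\,\zeta_{\gamma_1}\zeta_{\gamma_2}')\|_F\le c_3(\tilde{\mathsf E}k)^{1/2}$.*

*(c) If $M$ is symmetric and $\mathrm{rank}(B'M)\le1$, then $\|M-NMN\|_*\le2\sqrt{p+1}\,\|M\|_F$.*

*Proof.* (a) By the Cauchy–Schwarz inequality and Lemma 1,
$$
\|\tilde{\mathsf E}(\xi z_\gamma)\|^2\le\sum_e\frac{c_1f_e}{w_e}\,\tilde{\mathsf E}\big(\xi^21\{e\in\gamma\}\big)=c_1\tilde{\mathsf E}\big(\xi^2(v_S-v_T)\big).
$$

(b) There are finitely many paths. Let $Z$ have columns $\tilde{\mathsf P}(\gamma)^{1/2}\zeta_\gamma$, and let $K$ have entries $(\tilde{\mathsf P}(\gamma_1)\tilde{\mathsf P}(\gamma_2))^{1/2}k(\gamma_1,\gamma_2)$. The matrix in question is $ZKZ'$, where $\|Z\|_2^2\le c_3$ and $\|K\|_F^2=\tilde{\mathsf E}k$.

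(c) The matrix $(B,X)'M$ has rank at most $p+1$, and hence so has $(I-N)M$. In
$$
M-NMN=(I-N)M+NM(I-N),
$$
each term on the right has rank at most $p+1$ and Frobenius norm at most $\|M\|_F$. ∎

For the rest of this section let $\omega>0$, and put
$$
\eta:=\sqrt{\omega/r},\qquad\tau:=\sqrt{2\omega r},\qquad U_-:=\{x:|v_x|<3\tau\},\qquad U_+:=\{x:|v_x-r|<3\tau\}.
$$
Let $E_\pm$ be the set of edges with both endpoints in $U_\pm$. Let $B_\pm$ be $B$ with the rows outside $E_\pm$ set to zero. Because $v$ decreases along $\gamma$,
$$
\sum_{e\in E_\pm}g_e^2=\mathsf E\sum_{e\in\gamma\cap E_\pm}\nabla_ev\le6\tau . \tag{S.2}
$$

The next lemma says that most of $\nu$ stays well connected when only the edges in $E_-$ may be used. It is a spectral counterpart of expander pruning (Saranurak and Wang 2019). The proof uses the ground-state identity (see Frank and Seiringer 2008) and a truncation of the potential like that in Lemma 2 of Han, Luo and Xu (2026).

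**Lemma S.3 (Pruning).** *We have $\nu(|v|\ge2\tau)\le4\omega/\tau$. There is a vector $\chi^-\in[0,1]^n$, zero outside $U_-$, such that*
$$
\sum_x\nu_x\big(1-(\chi^-_x)^2\big)\le\frac{8\omega}\tau,\qquad
\min_{t\in\mathbb R}\sum_x\nu_x(\chi^-_x)^2(\phi_x-t)^2\le2\omega\|B_-\phi\|^2\quad\text{for all }\phi .
$$
*There is a vector $\chi^+$ with the same properties relative to $\mu$, $U_+$ and $B_+$.*

*Proof.* For $j=1,2$ let $\psi_j(t):=\min\{1,(|t|/\tau-j)_+\}$. This function has Lipschitz constant $1/\tau$ and total variation $2$. Since $v$ is monotone along $\gamma$,
$$
\|B\psi_j(v)\|^2\le\frac1\tau\sum_ef_e|\nabla_e\psi_j(v)|=\frac1\tau\,\mathsf E\sum_{e\in\gamma}|\nabla_e\psi_j(v)|\le\frac2\tau .
$$
We have $\nu'v=0$ and $\mathrm{var}_\nu(v)\le\omega r$, so Chebyshev's inequality gives $\nu(|v|>\tau)\le1/2$. Thus $\psi_1(v)$ vanishes with $\nu$-probability at least one half, and its second moment is at most twice its variance. Therefore
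$$
\nu(|v|\ge2\tau)\le2\,\mathrm{var}_\nu(\psi_1(v))\le4\omega/\tau .
$$

Let $\chi=\chi^-$ minimize
$$
2\omega\,\chi'L\chi+\sum_x\nu_x(1-\chi_x^2)
$$
over the compact set of vectors in $[0,1]^n$ that vanish outside $U_-$. The vector $1-\psi_2(v)$ is feasible and has value at most $4\omega/\tau+4\omega/\tau$. This gives the first property.

A positive coordinate $\chi_x$ can be lowered, so the partial derivative of the objective in that coordinate is nonpositive. Hence, for every $x$,
$$
\chi_x(L\chi)_x\le\nu_x\chi_x^2/(2\omega).
$$
On an edge between $x$ and $x'$ we have the identity
$$
(\chi_x\phi_x-\chi_{x'}\phi_{x'})^2=\chi_x\chi_{x'}(\phi_x-\phi_{x'})^2+(\chi_x-\chi_{x'})(\chi_x\phi_x^2-\chi_{x'}\phi_{x'}^2).
$$
Multiply by $w_e$ and sum over edges. The product $\chi_x\chi_{x'}$ is at most one and vanishes outside $E_-$. Writing $\chi\phi$ for the entrywise product, we obtain
$$
\|B(\chi\phi)\|^2\le\|B_-\phi\|^2+\sum_x\phi_x^2\chi_x(L\chi)_x\le\|B_-\phi\|^2+\frac1{2\omega}\sum_x\nu_x\chi_x^2\phi_x^2 .
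$$
If $\nu'\chi=0$, the second property is trivial. Otherwise shift $\phi$ by a constant so that $\nu'(\chi\phi)=0$. Then
$$
\sum_x\nu_x\chi_x^2\phi_x^2=\mathrm{var}_\nu(\chi\phi)\le\omega\|B_-\phi\|^2+\frac12\sum_x\nu_x\chi_x^2\phi_x^2,
$$
and rearranging gives the second property. For $\chi^+$, repeat the argument with $\mu$ and $v-r$ in place of $\nu$ and $v$. ∎

**Lemma S.4 (Paths with random endpoints).** *There is a symmetric matrix $M$ with*
$$
\mathrm{rank}(B'M)\le1,\qquad\|M\|_F\le18\,r^{3/2},\qquad\sum_e|M_{ee}-g_e^2|\le300\,\eta r .
$$

*Proof.* If $\eta>1/100$, take $M=0$. Assume now that $\eta\le1/100$. Then $6\tau<r$, so $U_+$ and $U_-$ are disjoint. Let $E_0:=E\setminus(E_+\cup E_-)$.

*Step 1: reweighting the paths.* Put $Y:=(\chi_S^+\chi_T^-)^2$ and $\bar Y:=\mathsf E(Y)$. By Lemma S.3,
$$
1-\bar Y\le16\omega/\tau\le12\eta .
$$
Define $\tilde{\mathsf P}(\gamma):=Y\,\mathsf P(\gamma)/\bar Y$, so that $\tilde{\mathsf P}\le2\mathsf P$. Under $\tilde{\mathsf P}$ a path starts in $U_+$ and ends in $U_-$, so $v_S-v_T\le2r$. As $v$ decreases along the path, its edges in $E_+$ come first, those in $E_0$ next, and those in $E_-$ last.

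Let $\tilde g:=\tilde{\mathsf E}(z_\gamma)$. Entrywise, $0\le\tilde g\le2g$ and $g-\bar Y\tilde g=\mathsf E((1-Y)z_\gamma)\ge0$. The variables $v_S$ and $v_T$ have $\mathsf P$-means $r$ and $0$ and variances at most $\omega r$. So, by Lemma 1,
$$
g'(g-\bar Y\tilde g)=\mathsf E\big((1-Y)(v_S-v_T)\big)\le(1-\bar Y)r+\mathsf E|v_S-v_T-r|\le14\eta r .
$$
It follows that
$$
\sum_e|\tilde g_e^2-g_e^2|\le3\sum_eg_e|g_e-\tilde g_e|\le3\big(g'(g-\bar Y\tilde g)+(1-\bar Y)g'\tilde g\big)\le114\,\eta r . \tag{S.3}
$$

*Step 2: giving all paths the same endpoints.* Let $\tilde\mu$ and $\tilde\nu$ be the laws of $S$ and $T$ under $\tilde{\mathsf P}$. Since $\tilde\nu_x\le2\nu_x(\chi_x^-)^2$, Lemma S.3 gives
$$
\mathrm{var}_{\tilde\nu}(\phi)\le4\omega\|B_-\phi\|^2\quad\text{for all }\phi . \tag{S.4}
$$
In particular, a null vector of $B_-$ is constant on the support of $\tilde\nu$. For $x$ in that support, $\delta_x-\tilde\nu$ therefore lies in the range of $B_-'$. With $\dagger$ the Moore–Penrose inverse, the vector
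$$
z_x^-:=B_-(B_-'B_-)^\dagger(\delta_x-\tilde\nu)
$$
is supported on $E_-$ and satisfies $B'z_x^-=\delta_x-\tilde\nu$.

For any function $\xi$ of the path we can write $\tilde{\mathsf E}(\xi z_T^-)=B_-\phi$ for some $\phi$. Then $\|B_-\phi\|^2=\tilde{\mathsf E}(\xi(\phi_T-\tilde\nu'\phi))$. The Cauchy–Schwarz inequality and (S.4) yield
$$
\|\tilde{\mathsf E}(\xi z_T^-)\|^2\le4\omega\,\tilde{\mathsf E}(\xi^2). \tag{S.5}
$$
Define $z_x^+$ in the same way from $B_+$ and $\tilde\mu$, and put
$$
\zeta_\gamma:=z_\gamma-z_S^++z_T^- .
$$
Then $B'\zeta_\gamma=\tilde\mu-\tilde\nu$ for every path in the support of $\tilde{\mathsf P}$. By Lemma S.2(a), (S.5) and its counterpart for $z^+$,
$$
\|\tilde{\mathsf E}(\xi\zeta_\gamma)\|^2\le(2\sqrt r+4\sqrt\omega)^2\,\tilde{\mathsf E}(\xi^2)\le9r\,\tilde{\mathsf E}(\xi^2).
$$

*Step 3: the matrix.* Let $k$ indicate that $\gamma_1$ and $\gamma_2$ share an edge of $E_0$, and set
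$$
M:=\tilde{\mathsf E}(k\,\zeta_{\gamma_1}\zeta_{\gamma_2}').
$$
This matrix is symmetric, and $B'M=(\tilde\mu-\tilde\nu)\tilde{\mathsf E}(k\zeta_{\gamma_2})'$ has rank at most one. Since $f_e^2=w_eg_e^2\le g_e^2$, we have $\tilde{\mathsf E}k\le\sum_e(2f_e)^2\le4r$. Lemma S.2(b) gives $\|M\|_F\le18r^{3/2}$.

For $e\in E_0$ the vectors $\zeta_\gamma$ and $z_\gamma$ have the same $e$th entry, and $k=1$ when both paths use $e$. Hence
$$
M_{ee}=\tilde g_e^2\qquad\text{for }e\in E_0 . \tag{S.6}
$$

*Step 4: the remaining diagonal entries.* Fix $e_0\in E_0$. The $\tilde{\mathsf P}$-probability of a path through $e_0$ is a function of its part before $e_0$ times a function of its part after $e_0$. Any two such parts can be joined, because $v$ is decreasing. The two parts are therefore independent given $e_0\in\gamma$.

Let $\mathcal A_{e_0}$ be the event that $e_0$ is the first edge of $E_0$ shared by $\gamma_1$ and $\gamma_2$. These events partition $\{k=1\}$. Given that both paths use $e_0$, the event $\mathcal A_{e_0}$ depends only on their parts before $e_0$. So, for any real function $\psi$ of $T$ and $\gamma\cap E_-$,
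$$
Q(\psi):=\tilde{\mathsf E}\big(k\,\psi(\gamma_1)\psi(\gamma_2)\big)=\sum_{e_0}\tilde{\mathsf P}(\mathcal A_{e_0})\,\big(\tilde{\mathsf E}(\psi\mid e_0\in\gamma)\big)^2, \tag{S.7}
$$
where the sum is over edges with $\tilde{\mathsf P}(\mathcal A_{e_0})>0$. Thus $Q$ is a positive semidefinite quadratic form. For $e\in E_-$ we get
$$
0\le M_{ee}=Q(z_{\gamma,e}+z^-_{T,e})\le2Q(z_{\gamma,e})+2Q(z^-_{T,e}).
$$
For the first term, $Q(z_{\gamma,e})\le\tilde g_e^2\le4g_e^2$. By (S.2) these sum to at most $24\tau$.

For the second term, let $\nu^{e_0}$ be the law of $T$ under $\tilde{\mathsf P}$ given $e_0\in\gamma$. Apply (S.5) with $\xi=\nu_T^{e_0}/\tilde\nu_T$, and use (S.7) twice:
$$
\begin{aligned}
\sum_{e\in E_-}Q(z^-_{T,e})
&=\sum_{e_0}\tilde{\mathsf P}(\mathcal A_{e_0})\,\big\|\tilde{\mathsf E}(z_T^-\mid e_0\in\gamma)\big\|^2\\
&\le4\omega\sum_{e_0}\tilde{\mathsf P}(\mathcal A_{e_0})\sum_{x:\tilde\nu_x>0}\frac{(\nu_x^{e_0})^2}{\tilde\nu_x}
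=4\omega\sum_{x:\tilde\nu_x>0}\frac{Q(1\{T=x\})}{\tilde\nu_x}\le4\omega .
\end{aligned}
$$
The last step uses $Q(1\{T=x\})\le\tilde\nu_x^2$. Hence $\sum_{e\in E_-}|M_{ee}|\le48\tau+8\omega$.

The same bound holds on $E_+$, by conditioning on the last shared edge of $E_0$ and using $S$ in place of $T$. Together with (S.2), (S.3) and (S.6), this gives
$$
\sum_e|M_{ee}-g_e^2|\le114\,\eta r+2(54\tau+8\omega)\le300\,\eta r .\qquad∎
$$

## S.2 Proofs

**PROOF OF LEMMA 1 (PATH REPRESENTATION)**

We show, in decreasing order of $v_x$, that $x$ is visited with probability $F_x$. If this holds at all vertices with larger potential, then each edge $e$ into $x$ is used with probability $f_e$. A path visits $x$ at most once, either as its start or through one such edge. The probability of a visit is thus $\mu_x+\sum_{e\text{ into }x}f_e=F_x$.

It follows that $\mathsf P(e\in\gamma)=f_e$ and $\mathsf P(T=x)=\nu_x$. Finally, $f_e/\sqrt{w_e}=g_e$, and the last two identities are telescoping sums. ∎

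**PROOF OF THEOREM 1 (NORMAL APPROXIMATION)**

Since $w_e\le1$, we have $|g_e|^3\le f_e(\nabla_ev)^2$. By Lemma 1,
$$
\sum_e|g_e|^3\le\mathsf E\sum_{e\in\gamma}(\nabla_ev)^2\le\mathsf E(v_S-v_T)^2\le r^2+4\omega r .
$$
Here we used that $v_S-v_T$ has mean $r$, and that $v_S$ and $v_T$ have variances at most $\omega r$. Also $\sum_e|\check g_e-g_e|^3\le(\kappa r)^{3/2}$ and $\|\check g\|^2\ge r$. Therefore
$$
\varepsilon_1\le4\big(\sqrt r+4\omega/\sqrt r+\kappa^{3/2}\big), \tag{S.8}
$$
and Lemma S.1 gives the result. ∎

**PROOF OF THEOREM 2 (DIFFERENCES)**

Let $M:=\mathsf E(k\,z_{\gamma_1}z_{\gamma_2}')$, so that $\hat s^2=u'NMNu$. If $e$ and $e'$ lie in the same cluster, then $k=1$ whenever $e\in\gamma_1$ and $e'\in\gamma_2$. For such pairs $M_{ee'}=g_eg_{e'}$, and hence $\mathrm{tr}(M\Sigma)=g'\Sigma g$.

A union bound over clusters gives
$$
\mathsf Ek\le\sum_c\Big(\sum_{e\in c}f_e\Big)^2\le q\sum_ef_e^2\le qr .
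$$
Every path has $v_S-v_T=r$. Parts (a) and (b) of Lemma S.2 then yield
$$
\|M\|_F\le\sqrt q\,r^{3/2}. \tag{S.9}
$$
Every path also has $B'z_\gamma=\delta_i-\delta_j$, so $\mathrm{rank}(B'M)\le1$. Further,
$$
\|\check g-g\|\,\|\check g+g\|\le2\sqrt\kappa\,\|\check g\|^2 . \tag{S.10}
$$
By Lemma S.2(c), (S.9) and (S.10),
$$
|\mathrm{tr}(NMN\Sigma)-s^2|\le\|\Sigma\|_2\big(\|M-NMN\|_*+\|\check g-g\|\,\|\check g+g\|\big)\le C\varepsilon\|\check g\|^2 .
$$
As $\|NMN\|_F\le\|M\|_F$, the matrix $NMN$ has $\varepsilon_2\le C\varepsilon$. If $\varepsilon\le1$, then (S.8) gives $\varepsilon_1\le C\varepsilon$. If $\varepsilon>1$, the bound on $\mathcal K$ is trivial. Lemma S.1 completes the proof.

For the remark after the theorem, let $p=0$. Normalize $\alpha_j=0$, so that $\theta$ is the coefficient on $b_i$ and the controls are the $b_x$ with $x\ne i,j$. At the true $\theta$ the estimator of Jing and Mikusheva (2026) is $u'\Omega u$. Here $\Omega$ has the smallest Frobenius norm among symmetric matrices that annihilate the controls and have $\Omega_{ee'}=g_eg_{e'}$ within clusters. Our $M$ meets both constraints. So $\mathrm{tr}(\Omega\Sigma)=s^2$ and $\|\Omega\|_F\le\sqrt q\,r^{3/2}$, and Lemma S.1 applies again. ∎

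**PROOF OF THEOREM 3 (GENERAL CONTRASTS)**

Let $n_e$ be the $e$th column of $N$, and put $M_a:=\sum_ea_en_en_e'$. Then
$$
\sum_ea_e\check u_e^2=u'M_au,\qquad(M_a)_{ee}=(Ha)_e,\qquad\|M_a\|_F^2=a'Ha .
$$
So $J$ is a continuous and coercive function of $M_a$ on a finite-dimensional space, and a minimizer exists.

Take $M$ from Lemma S.4. If $\omega=0$, then $\mu$ and $\nu$ are point masses, and the matrix in the previous proof has the same three properties with $\eta=0$. Let $M_a$ be the orthogonal projection of $NMN$ on the span of the $n_en_e'$, in the Frobenius inner product. For both $NMN$ and $M_a$, the inner product with $n_en_e'$ is the $e$th diagonal entry. The two matrices therefore have the same diagonal, and $\|M_a\|_F\le\|M\|_F$.

The absolute diagonal entries of a matrix sum to at most its nuclear norm. Hence
$$
J(\check a)\le\|M-NMN\|_*+\sum_e|M_{ee}-g_e^2|+\sum_e|g_e^2-\check g_e^2|+\|M\|_F\le C\varepsilon\|\check g\|^2,
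$$
by Lemma S.2(c), Lemma S.4 and (S.10). Because $\Sigma$ is diagonal, the matrix $M_{\check a}$ has $\varepsilon_2\le CJ(\check a)/\|\check g\|^2\le C\varepsilon$.

If $\varepsilon\le1$, then $\omega/\sqrt r\le\sqrt{\omega/r}$, and (S.8) gives $\varepsilon_1\le C\varepsilon$. Otherwise the bound on $\mathcal K$ is trivial. Now apply Lemma S.1. ∎

**PROOF OF THEOREM 4 (NORMALIZED EFFECTS)**

We start with (b). We have $b_i'g=(Lv)_i=1-\pi_i$, which is at least $1/2$ because there are no loops. As $\|b_i\|^2=d_i$, this gives $r\ge1/(4d_i)$.

Let $\phi:=v-\delta_i/d_i$, and let $\pi^*$ be the probability vector with entries $A_{ix}/d_i$. Then $L\phi=\pi^*-\pi$, and
$$
\|B\phi\|^2=\sum_x\pi_x^*(\phi_x-\pi'\phi)\le\Big(\sum_x\frac{(\pi_x^*)^2}{\pi_x}\Big)^{1/2}\sqrt\omega\,\|B\phi\|,
\qquad
\sum_x\frac{(\pi_x^*)^2}{\pi_x}=\frac{\mathrm{vol}}{d_ih_i}.
$$
With $\omega=1/(\lambda_2\mathrm{vol})$ we recover the estimate behind JW's variance bound,
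$$
\|g-b_i/d_i\|^2\le\frac1{\lambda_2d_ih_i}. \tag{S.11}
$$
The upper bound on $r$ follows. By the Cauchy–Schwarz inequality $\sum_x(\pi_x^*)^2/\pi_x\ge1$, so $\mathrm{vol}\ge d_ih_i$. This and $r\ge1/(4d_i)$ give the bounds on $\omega/r$.

Next,
$$
\kappa r=g'X(X'M_BX)^{-1}X'g\le\|P_Xg\|^2/\rho . \tag{S.12}
$$
An edge outside $E_-$ has an endpoint with $|v_x|\ge3\tau$. By Lemma S.3 these edges have total weight at most $4\,\mathrm{vol}\,\omega/\tau$, so $\sum_{e\notin E_-}(P_X)_{ee}\le4\Lambda\omega/\tau$. Split $g$ into its entries inside and outside $E_-$. By (S.2) and the Cauchy–Schwarz inequality,
$$
\|P_Xg\|^2\le2\sum_{e\in E_-}g_e^2+2r\sum_{e\notin E_-}(P_X)_{ee}\le12\tau+\frac{8\Lambda r\omega}\tau\le17(1+\Lambda)\sqrt{\omega r}.
$$
With (S.12) this completes (b).

For (a), the bound $r\ge1/(4d_i)$ gives $\omega/\sqrt r\le2\sqrt{d_i}/(\lambda_2\mathrm{vol})$. The two limits now follow from Theorems 1 and 3.

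For (c), conditions (1) and part (b) give $r\to0$ and $\lambda_2\mathrm{vol}/d_i\to\infty$. As $d_i\to\infty$, also $\lambda_2\mathrm{vol}/\sqrt{d_i}\to\infty$. By (S.11) and (S.12),
$$
\kappa\le\frac8\rho\Big(\frac{d_i}m\,\bar x_i'(X'X/m)^{-1}\bar x_i+\frac1{\lambda_2h_i}\Big)\to0 .
$$
Since $r=O(1/d_i)$, we obtain $\|\check g-b_i/d_i\|^2=o(1/d_i)$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity, so $b_i'\Sigma b_i/(d_i^2s^2)\to1$. ∎

**PROOF OF THEOREM 5 (LOWER BOUNDS)**

(a) Under $\alpha=0$ and $\alpha=v/\sqrt r$ the values of $\theta$ differ by $\sqrt r$, while the means of $y$ differ by a unit vector. Any test between these two normal laws has an error probability of at least $\Phi(-1/2)$. Apply this to the test that picks the value of $\theta$ closer to the estimate.

In the remaining parts all weights equal one, $\ell$ is a fixed positive integer, and $d\to\infty$. Each graph is a tree whose edges are replaced by bundles of parallel edges. The current through a bundle equals the mass of $\nu$ on the side away from $i$, and it is split equally among the edges of the bundle.

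(b) Join two vertices by an even number $d$ of edges, and let the errors be independent random signs. Then $r=1/d$. The event $\check\theta=\theta$ has probability $\binom d{d/2}2^{-d}$, which is of exact order $\sqrt r$. Each of the three statistics thus has an atom of at least this size at zero.

(c) Join a hub to $i$ by $d$ edges, and to each of $\ell d$ leaves by one edge. The matrix $D^{-1/2}AD^{-1/2}$ has rank two and nonzero eigenvalues $\pm1$, so $\lambda_2=1$. Hence $\lambda_2\mathrm{vol}/d_i=2(1+\ell)$, which exceeds $1/\epsilon$ for large $\ell$. Also
$$
r=\frac{(1-\pi_i)^2}d+\frac{\ell d}{\mathrm{vol}^2}\to0 .
$$
The second term is a share of $r$ that is positive and does not depend on $d$.

Compare two models. In the first, $\alpha=0$, the errors on the leaf edges are $N(0,2)$, and the others are $N(0,1)$. In the second, all errors are $N(0,1)$, the leaf effects are independent $N(0,1)$ draws, and the other effects are zero. Recentering $\alpha$ to meet the normalization leaves $B\alpha$ unchanged.

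The data have the same law in the first model as in the mixture over $\alpha$ in the second. Yet the ratio of the two values of $s^2$ is a constant greater than one. A uniformly ratio-consistent estimator would be consistent for both values under this common law, which is impossible.

(d) Take five vertices $i,o,o',j,j'$. Place $d^2$ edges between $i$ and $o$, $\ell d^4$ between $o$ and $o'$, one between $o$ and $j$, and $d^3$ between $j$ and $j'$. The single edge carries current
$$
\pi_j+\pi_{j'}=(2d^3+1)/\mathrm{vol}\sim1/(\ell d).
$$
The bundle at $i$ contributes $d^{-2}(1+o(1))$ to $r$, and the other two bundles contribute $O(d^{-4})$. So $r\sim(1+\ell^{-2})/d^2$.

Let $r_{xo}$ be the effective resistance between $x$ and $o$. Since $(\phi_x-\phi_o)^2\le r_{xo}\|B\phi\|^2$,
$$
\omega\le\sum_x\pi_xr_{xo}\sim1/(\ell d).
$$
Therefore $\lambda_2\mathrm{vol}/\sqrt{d_i}=1/(\omega d)\ge\ell(1+o(1))$, which eventually exceeds $1/\epsilon$ if $\ell>1/\epsilon$.

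With independent random signs as errors, $(\check\alpha_i-\alpha_i)/s$ converges in distribution to $(\ell Z_1+Z_2)/\sqrt{1+\ell^2}$. Here $Z_1$ is standard normal and $Z_2$ is an independent random sign. This limit has a nonzero fourth cumulant, so it is not normal. ∎
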